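# The Test Error of Parameter Mixing for the Structured Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The structured perceptron is often distributed by training on $S$ shards and mixing the weights, either once or after every epoch. The known guarantees for these strategies concern the training set. In this paper we determine their worst-case test error on separable i.i.d. data, up to constant factors. Mixing once is $S$ times worse than discarding all shards but one. Iterative mixing fits every shard, yet it is no better than training on a single shard, and $S$ times worse than serial training. The loss is proportional to the number of shards mixed, however the coefficients are chosen, and for structured outputs it persists even when training enforces a large margin. Sampling the updates instead of scaling them restores the serial rate up to a logarithmic factor.

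## 1 Introduction

A standard way to train the structured perceptron (Collins, 2002) on a cluster is to split the data into shards and mix the weights learned on each. McDonald et al. (2010) studied two such strategies. They proved that mixing once can fail to separate a separable training set, and that mixing after every epoch always succeeds. Their experiments measure something else, namely test accuracy. There, mixing once beat training on a single shard, and iterative mixing matched serial training on all the data.

In this paper we ask what the additional shards are worth on test data, under the same margin assumption. Suppose there are $S$ shards of $m$ i.i.d. instances, and let $D=R^2/\gamma^2$ be the usual mistake bound. One might expect both strategies to lie between the two serial baselines, with iterative mixing at the good end. Table 1 shows that the worst case is quite different.

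| Strategy | Worst-case expected test error | Source |
|---|---|---|
| Serial, all data | $\Theta(D/(Sm))$ | known |
| Serial, one shard | $\Theta(D/m)$ | known |
| Parameter mixing | $\Theta(\min\{1,SD/m\})$ | Theorem 2 |
| Iterative parameter mixing | $\Theta(D/m)$ | Theorems 3–5 |
| Iterative, best rule mixing $b$ shards per epoch | $\Theta(bD/(Sm))$ | Theorem 3 |
| Sampled parameter mixing | $O(D\log(SmY)/(Sm))$ | Theorem 6 |

Table 1: Rates for $CS\le D\le m$, where $C$ is an absolute constant and $Y$ bounds the number of outputs per input. The third and fourth rows need only $C\log S\le D\le m$.

We show that: 1) a mixture of $S$ accurate perceptrons can accumulate the errors of all of them, 2) iterative mixing loses a factor equal to the number of shards it combines, 3) for structured outputs this happens even when every training instance is fit with a large margin, and 4) a one-line change to the mixing step avoids the loss, up to a logarithmic factor.

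## 2 Related Work

The closest work is McDonald et al. (2010), whose mistake bound we use. Their counterexample for mixing once uses two hand-picked shards, so it does not address random shards or test error. Jain et al. (2026) extend the mistake bound to stale and noisy communication. Balcan et al. (2012) study the number of rounds needed when a perceptron is passed between machines. We know of no earlier tight test error bounds for either mixing strategy.

For convex losses, averaging has been analyzed by Mann et al. (2009) and Zhang et al. (2013), among others. Shamir et al. (2014) show that averaging once can fail to improve on a single machine. By Jensen's inequality it cannot be worse in expected convex loss, so Theorem 2 has no analog there. Sefidgaran et al. (2022) bound the generalization gap of averaged support vector machines. Lei et al. (2023) prove that repeated averaging attains centralized rates for smooth convex losses. Their argument needs stable updates, which the perceptron lacks.

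Amir et al. (2021) show that full-batch gradient descent can generalize worse than its stochastic version on non-smooth losses. Our Theorem 5 borrows two devices from that literature. One is a direction that harms only unseen instances (Feldman, 2016; for multiclass problems, Daniely and Shalev-Shwartz, 2014). The other is an iterate that encodes the sample (Schliserman et al., 2025). Here they must work on separable data with unit steps, where the serial algorithm is optimal however long it runs after convergence.

## 3 Structured Perceptron

An instance $(x,y)$ affects the perceptron only through the finite list
$$Z=\{f(x,y)-f(x,y'):y'\ne y\},$$
and every non-empty finite list of vectors arises in this way. We identify the instance with $Z$ and call its elements *outputs*. Given weights $w$, inference returns the first $z\in Z$ of least *score* $w\cdot z$. The vector $w$ is *wrong* on $Z$ if this score is at most zero. A *binary* instance is a single vector $z$.

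Training starts from $w=0$ and adds the returned $z$ to $w$ whenever its score is at most a threshold $\tau$. The ordinary perceptron has $\tau=0$, which we assume unless stated otherwise. The *margin perceptron* has $\tau=1$. Put $\rho=1+2\tau$.

A distribution is *$D$-separable* if all outputs have $\|z\|\le1$ and there is a $u$ with $\|u\|^2\le D$ and $u\cdot z\ge1$ for all outputs. This is the usual assumption with $R=1$ and $\gamma=D^{-1/2}$. For $\tau=0$ the algorithm is scale invariant, so it suffices to check $\|u\|^2\max\|z\|^2\le D$. Expanding the square shows that, for $\sigma\ge0$, every update satisfies
$$\|w+z-\sigma u\|^2\le\|w-\sigma u\|^2+\rho-2\sigma.\tag{A1}$$

The training set has $T$ i.i.d. instances, and $\mathrm{err}(w)$ is the probability that $w$ is wrong on a new one. Throughout, $c>0$ and $C$ denote sufficiently small and sufficiently large absolute constants.

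The following is a form of the leave-one-out argument of Vapnik and Chervonenkis (see Freund and Schapire, 1999).

**Lemma 1.** *Suppose a deterministic algorithm returns a vector $w$ that separates its training set. Suppose also that at most $k$ positions are marked as used, and that skipping any one unused position leaves $w$ unchanged. Then $\mathbb E\,\mathrm{err}(w)\le2k/T$.*

*Proof.* Form a second training set by putting the test instance at position $t$. If $t$ is unused in both runs, then both return the vector obtained by skipping $t$, and this vector is right on the test instance. Hence $\mathbb E\,\mathrm{err}(w)\le2\Pr[t\text{ is used}]$. Now average over $t$. □

**Theorem 1** (known)**.** *On a $D$-separable distribution, the serial perceptron trained to convergence has expected error at most $2\rho D/T$. If $2\le D\le T$, every learner has expected error at least $cD/T$ on some such distribution.*

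*Proof.* By A1 with $\sigma=\rho$ there are at most $\rho D$ updates, so Lemma 1 applies. Any labeling of $\lfloor D\rfloor$ orthonormal inputs is $D$-separable. The second claim is therefore the $\Omega(v/T)$ lower bound for classes of VC dimension $v$ with $2\le v\le T$ (Haussler et al., 1994). □

## 4 Distributed Structured Perceptron

From now on $T=Sm$, and the data is split into $S\ge2$ shards of size $m$. Mixing coefficients are non-negative and sum to one. We assume that non-zero coefficients are at least $1/T$. Any other positive floor gives the same results with the same constants.

Three of our constructions use the parameters
$$\lambda=\lfloor D/2750\rfloor,\qquad d=50\lambda,\tag{A2}$$
and the following facts about random shards.

**Lemma 2.** *Assume A2 and $C\log S\le D\le m$. Each of the following has probability at least $0.9$.*

*(a) A given family of instances of mass $\lambda/m$ occurs between $\lambda/2$ and $2\lambda$ times in every shard.*

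*(b) A given family of mass at most $Sd/m$ occurs at most $2Sd$ times in every shard.*

*(c) Of $d$ given equally likely instances of total mass at least $1/2$, every shard contains at least $d/2$.*

*(d) At most $T$ independent uniform indices from $\{1,\dots,5T^2\}$ are all distinct.*

*Proof.* By Chernoff bounds, (a) and (b) each fail with probability at most $2Se^{-\lambda/8}$. If (c) fails, some shard misses a set of $d/2$ of the instances. This has probability at most $S2^d(3/4)^m\le Se^{-d}$, since $m\ge55d$. Finally, (d) fails with probability at most $\binom T2/(5T^2)$. □

### 4.1 Parameter Mixing

In parameter mixing, each shard trains a perceptron $w^{(i)}$ to convergence, and the result is $w=\sum_i\mu_iw^{(i)}$. The mixture is right wherever all its components are right, which gives a union bound on its error. That bound turns out to be tight.

**Theorem 2.** *On a $D$-separable distribution, parameter mixing has expected error at most $2SD/m$. If $C\log S\le D\le m$, there is a $D$-separable binary distribution on which, for any choice of non-zero coefficients,*
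$$\mathbb E\,\mathrm{err}(w)\ge c\min\{1,SD/m\}.$$

In the construction, every shard ends with a nearly zero score on most of a large family of *targets*. Rare *spoilers* make each shard badly wrong on a few targets, and the other shards cannot outweigh it. The difficulty is that updates on targets raise the scores of all other targets. A slowly learned instance, the *pusher*, cancels this effect.

*Proof.* The upper bound is Theorem 1 summed over the shards.

For the lower bound assume A2, and put $J=10Sd$, $\epsilon=\min\{1/4,Sd/m\}$ and $\theta^2=1/(2dT)$. Take orthonormal vectors $h_1,h_2,h_3$, $a_r$ ($r\le d$) and $e_j,e'_j$ ($j\le J$). Define
$$q=\frac{h_1}{\sqrt d}-\frac1d\sum_ra_r,\qquad g=\frac{h_2}{\sqrt d}+\theta h_3.$$
There are four types of instance, with indices uniform within each type.

| Type | Vector | Total mass |
|---|---|---|
| pusher | $p=q-h_2/\sqrt d$ | $\lambda/m$ |
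| spoiler | $s_j=q+2e_j$ | $\lambda/m$ |
| target | $z_j=g-e_j/2+2e'_j$ | $\epsilon$ |
| anchor | $a_r$ | the rest, at least $1/2$ |

All squared norms are at most 5. The vector $u=\sum_ra_r+3\sqrt d\,h_1+\sqrt d\,h_2$ gives every instance score at least 1, and $5\|u\|^2=55d\le D$.

With probability at least $0.6$, Lemma 2(a) holds for pushers and for spoilers, (b) holds for targets, and (c) holds for anchors. Assume this event and consider one shard.

Let $A,P,Q,X$ count the updates so far on anchors, pushers, spoilers and targets, and let $\Delta=X-P$. Write $[v]$ for the number of updates on the vector $v$. The current weights satisfy
$$\begin{aligned}
w\cdot q&=(2P+2Q-A)/d,& w\cdot g&=\Delta/d+\theta^2X,\\
w\cdot p&=(2P+2Q-A-\Delta)/d,& w\cdot a_r&=[a_r]-(P+Q)/d,\\
w\cdot s_j&=w\cdot q+4[s_j]-[z_j],& w\cdot z_j&=w\cdot g-[s_j]+\tfrac{17}4[z_j].
\end{aligned}$$
We prove three inductive hypotheses:

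- (IH1) No anchor, spoiler or target vector is updated twice.
- (IH2) $P\le28\lambda$.
- (IH3) $\Delta\le3\lambda$.

While they hold we have $A\le d$, $Q\le2\lambda$ and $X\le31\lambda<d$. Thus $w\cdot q\ge-1$, $|w\cdot g|<1$ and $P+Q<d$. Every anchor, spoiler or target that has been updated therefore has positive score, which preserves IH1.

A pusher update requires $2P\le A+\Delta\le53\lambda$, which preserves IH2.

Call an update on $z_j$ *forced* if $[s_j]=1$ at the time, and *free* otherwise. A free update requires $w\cdot g\le0$, and hence $\Delta<0$ or $X=P=0$. So $\max\{\Delta,0\}$ grows only at forced updates and at the first target update. There are at most $2\lambda+1$ of these, which preserves IH3.

Next we show that $\Delta\le0$ at convergence. Each anchor is updated when first seen, so $A\ge25\lambda$ after epoch 1. In the first three epochs $P\le6\lambda$. Hence $w\cdot q<0$ throughout epoch 2, and every spoiler in the shard has been updated by the end of that epoch. Also $P\ge1$ by then, since $P=0$ implies $w\cdot p\le w\cdot q$.

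Because $w\cdot g<1$, every target in the shard whose spoiler is also present has been updated by the end of epoch 3. All later target updates are therefore free. Each leaves $\Delta\le0$, and $\Delta$ cannot become positive afterwards.

So if $\Delta>0$ at convergence, no target was updated after epoch 3. In that case $P<X\le6\lambda+3\lambda$, which gives
$$d\,w\cdot p\le18\lambda+4\lambda-25\lambda<0.$$
This contradicts convergence. Thus every shard ends with $w^{(i)}\cdot g\le\theta^2d=1/(2T)$.

Now suppose $s_j$ occurs in some shard and $z_j$ is updated in none. Then the mixture gives $z_j$ a score of at most $1/(2T)-1/T<0$.

To count such $j$, condition on the types of all instances and on the anchor indices. These determine the event assumed above, and the remaining indices are independent and uniform. Fix one occurrence of a spoiler, say in shard $i$. Call it *good* if its index differs from those of:

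- all other spoiler occurrences (at most $2\lambda S$ values);
- all targets occurring in shard $i$ (at most $2Sd$ values);
- all targets updated in other shards (at most $Sd$ values).

These sets do not depend on the index in question, and together they have fewer than $J/2$ elements. There are at least $S\lambda/2$ spoiler occurrences, so at least $S\lambda/4$ are good in expectation. Each good occurrence yields a different misclassified target, of mass $\epsilon/J$. Hence $\mathbb E\,\mathrm{err}(w)\ge0.6\,\epsilon/2000$. □

For example, when $S$ is about $m/D$, serial training has error $O(1/S^2)$ and each shard has error $O(1/S)$. The error of the mixture can nevertheless stay bounded away from zero.

### 4.2 Iterative Parameter Mixing

Figure 1 recalls the iterative strategy. McDonald et al. (2010) propose *uniform mixing*, $\mu_{i,n}=1/S$, and *error mixing*, $\mu_{i,n}=k_{i,n}/\sum_lk_{l,n}$.

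> 1. $w=0$
> 2. for $n=1,2,\dots$
> 3. &emsp; each shard $i$ runs one epoch from $w$, making $k_{i,n}$ updates and reaching $w^{(i,n)}$
> 4. &emsp; if no shard updated, return $w$
> 5. &emsp; $w=\sum_i\mu_{i,n}w^{(i,n)}$

Figure 1: Iterative parameter mixing, run to convergence.

By A1 with $\sigma=\rho$, each update lowers $\|w-\rho u\|^2$ by at least $\rho$. This function is convex and starts at no more than $\rho^2D$, so
$$\sum_n\sum_i\mu_{i,n}k_{i,n}\le\rho D.\tag{A3}$$
For $\tau=0$ this is their Theorem 3. Note that A3 charges an update only its coefficient, although an update with a small coefficient may be enough to memorize an instance.

Say that a mixing rule has *breadth* $b$ if, in every epoch, it gives non-zero weight to at least $b$ of the shards that updated, or to all of them if there are fewer. The rule may otherwise be arbitrary, and may even know the distribution. Uniform and error mixing have breadth $S$. An example of breadth $b$ is *first-$b$ mixing*, which averages the $b$ lowest-numbered shards that updated, or all of them if there are fewer.

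**Theorem 3.** *Let $1\le b\le S$.*

*(i) On a $D$-separable distribution, the expected error of Figure 1 is at most $2\rho D/m$ with uniform or error mixing, and at most $2\rho bD/T$ with first-$b$ mixing.*

*(ii) Let $\tau=0$ and $C(S/b)\log(2b)\le D\le m$. There is a $D$-separable distribution, with at most $D$ outputs per instance, for which the following holds with probability at least $1/2$. Under every rule of breadth $b$, every vector held during training, and every average of such vectors, has error at least $cbD/T$.*

*Proof.* (i) Mark an instance as used if it ever causes an update on a shard that receives non-zero weight in that epoch. Under uniform and error mixing, an unused instance causes no updates. Under first-$b$ mixing it can cause an update only when $b$ lower-numbered shards update, and then its shard has no effect. In each case, skipping it changes no mixed vector.

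For uniform and error mixing we have $\sum_i\mu_{i,n}k_{i,n}\ge\frac1S\sum_ik_{i,n}$, in the second case by Cauchy–Schwarz. For first-$b$ mixing, non-zero coefficients are at least $1/b$. By A3 the algorithm halts having used at most $\rho SD$ or $\rho bD$ instances, respectively. Now apply Lemma 1.

(ii) In this proof let $d=\lfloor D/10\rfloor$, $L=\lceil S/b\rceil$ and $\kappa=1/(2dT)$. Take unit vectors $a_1,\dots,a_d$ with pairwise inner products $-\kappa$. Take orthonormal vectors $h,e_1,\dots,e_{2T}$ orthogonal to them. The *rare* instances are the lists
$$Z_j=(a_1+e_j,\ \dots,\ a_d+e_j).$$
They are equally likely, with total mass $\pi=d/(8Lm)\ge bd/(16T)$. The remaining mass is on the binary instance $h$. Squared norms are at most 2. The vector $u=h+2\sum_ra_r$ gives all outputs score at least 1, and $\|u\|^2\le5d$.

The number of rare instances in a fixed set of $L$ shards is binomial with mean $d/8$. It reaches $d$ with probability at most $(e/8)^d\le e^{-d}$. There are at most $(eb)^L$ such sets. So with probability at least $1/2$, every set of $L$ shards holds fewer than $d$ rare instances. Assume this event.

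Every vector held during training has the form
$$w=\sum_r\alpha_ra_r+\sum_j\beta_je_j+\eta h.$$
The coefficients never decrease within an epoch, or from one mixed vector to the next. Each $\beta_j$ is either zero or at least $1/T$. The output $a_r+e_j$ has score
$$\beta_j+(1+\kappa)\alpha_r-\kappa\sum_l\alpha_l.$$

Consider the run up to the first moment, if any, at which some vector has all $\alpha_r>0$. Until then, inference picks the first $r$ with $\alpha_r=0$. So all $\alpha_r\le1$, and the indices with $\alpha_r>0$ form an initial segment. Since $\kappa\sum_l\alpha_l<1/T$, the instance $Z_j$ causes an update exactly when $\beta_j=0$. Likewise, $h$ causes one exactly when $\eta=0$.

It follows that a shard never updates again after an epoch in which it receives non-zero weight or makes no update. By the breadth condition, at most $L$ epochs contain updates.

All shards extend the same initial segment. Each mixing step therefore lengthens it by at most the number of rare instances on a single updating shard, and that shard never updates again. Thus, in any mixed or local vector, the length of the segment is at most the number of rare instances in $L$ distinct shards. This is less than $d$, so $\alpha_d=0$ throughout training.

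If $Z_j$ is not in the training set, then $\beta_j=0$ throughout as well. Its last output has score $-\kappa\sum_l\alpha_l\le0$ under every vector held, and hence score at most zero under every average. These instances have mass at least $\pi/2$. □

Part (ii) covers early stopping and the averaged perceptron. Note also that, by A3, first-$b$ mixing has at most $D$ epochs with updates for every $b$. This equals the epoch bound that McDonald et al. (2010) prove for error mixing. Raising $b$ from 1 to $S$ leaves that guarantee unchanged and multiplies the worst-case test error by order $S$.

### 4.3 Analysis

The construction above uses many classes, a fixed order for breaking ties, and scores close to zero. We now show that the loss has sturdier causes. The first example needs only two classes and a feature unique to each rare instance, such as a word seen once.

**Theorem 4.** *If $CS\le D\le m$, there is a $D$-separable binary distribution for which the following holds with probability at least $1/2$. Under uniform or error mixing, every mixed vector has error at least $cD/m$. This remains true if, after epoch 2, training continues with arbitrary perceptron updates on training instances and arbitrary mixing.*

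*Proof.* Assume A2, and take $a_r$ and $q$ as in Theorem 2. The rare instances are $z_j=q+e_j/2$ for $j\le5T^2$, where the $e_j$ are further orthonormal vectors. They are equally likely, with total mass $\lambda/m$. The anchors $a_r$ share the remaining mass equally. All norms are at most 1. The vector $u=\sum_ra_r+2\sqrt d\,h_1$ gives every instance score 1, and $\|u\|^2=5d\le D$. Assume the events (a), (c) and (d) of Lemma 2.

Write $\phi=w\cdot q$ and $\psi_j=w\cdot e_j/2$, so that $z_j$ has score $\phi+\psi_j$. An anchor update lowers $\phi$ by $1/d$. An update on $z_j$ raises $\phi$ by $2/d$ and $\psi_j$ by $1/4$. In one epoch, the rare instances of a shard raise $\phi$ by at most $4\lambda/d=0.08$.

In epoch 1 each shard updates at least $d/2$ anchors. The first mixed vector thus has $\phi\le-0.42$ and all $\psi_j\le1/4$. In epoch 2, each rare instance is met with score at most $-0.34+0.25<0$ and is updated. The second mixed vector therefore has $\phi\le-0.34$, and $\psi_j\ge\mu_{i,2}/4$ for each $z_j$ in shard $i$.

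During these two epochs, rare updates lower an anchor's score by at most $0.08$ in total. So a shard updates each anchor at most once in epoch 2, and $\lambda/2\le k_{i,2}\le52\lambda$. Both mixing rules then give $\mu_{i,2}\ge1/(104S)\ge16/d$. Hence the second mixed vector lies in the convex set
$$W=\{w:\ \phi\le-2/d,\quad \psi_j\ge4/d\text{ for seen }z_j,\quad \psi_j=0\text{ for unseen }z_j\}.$$

No update on a training instance leaves $W$. An anchor update lowers $\phi$. An update on a seen $z_j$ requires $\phi\le-4/d$, and so ends with $\phi\le-2/d$. Every vector in $W$ is wrong on all unseen $z_j$, as is the first mixed vector. These instances have mass at least $\lambda/(2m)$. □

Thus, after two epochs of mixing, the damage cannot be repaired by reshuffling the data or by finishing with serial training.

A natural remedy is the margin perceptron. The argument for A3 shows that its final vector has norm at most $6\sqrt D$, and all its training scores exceed 1. For binary data, margin bounds then give error $D/T$ up to logarithmic factors (Shawe-Taylor et al., 1998). For structured outputs this remedy fails, although the serial margin perceptron has error at most $6D/T$ by Theorem 1.

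**Theorem 5.** *Let $\tau=1$, $S\ge5$ and $C\log S\le D\le m$. There is a $D$-separable distribution for which the following holds with probability at least $1/2$. Under uniform or error mixing, Figure 1 returns a vector whose least score is at most $-c\sqrt D$ on a set of instances of mass at least $cD/m$.*

In the first epoch, each shard records its rare instances in the weights. In the second, all shards read the union of these records and move in a common direction that harms every other rare instance.

*Proof.* Assume A2, and put $J=5T^2$, $K=\lceil3SD\rceil+1$, $K_0=\lceil\lambda/2\rceil$ and $\delta=1/(4KT)$. Take orthonormal vectors $h$, $a_r$ ($r\le d$), $e_j$ ($j\le J$) and $v_{B,t}$ ($B\subseteq\{1,\dots,J\}$, $t\le K$). Let
$$\bar a=\frac1d\sum_ra_r,\qquad \bar v_B=\frac1{\sqrt{K_0}}\sum_{t\le K_0}v_{B,t}.$$
The rare instance $Z_j$ has two kinds of output:
$$\begin{aligned}
\text{write:}\quad&\tfrac12(a_r+v_{B,t}+\iota e_j)-\delta\sum_{l\in B}e_l&&\text{for all }r,B,t\text{ and }\iota\in\{0,1\},\\
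\text{read:}\quad&\tfrac12(\bar a-\bar v_B)&&\text{for }|B|>2\lambda,\ j\notin B.
\end{aligned}$$
Write outputs are listed first, ordered by $r$, then $|B|$, then $t$, with $\iota=1$ before $\iota=0$. The $Z_j$ are equally likely, with total mass $\lambda/m$. The remaining mass is on the binary instance $h$. All norms are at most 1, since $\delta\sqrt J\le0.1$. The vector $u=h+2\sum_ra_r$ gives every output score 1, and $\|u\|^2\le D$.

As in Theorem 3(i), the whole run makes fewer than $K$ updates. Assume the events (a) and (d) of Lemma 2. Let $I$ be the set of rare indices in the training set, so that $|I|\ge S\lambda/2>2\lambda$. We prove the following by induction over the run:

- (IH4) Every update on a rare instance is a write output. Its set $B$ consists of indices from the same shard in epoch 1, and equals $I$ afterwards.

Suppose IH4 has held so far. Then all weights $w\cdot v_{B,t}$ are non-negative, and for each $B$ some are zero. The first write output of least score in $Z_j$ therefore has:

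- the first $r$ minimizing $w\cdot a_r$;
- $B=\{l:w\cdot e_l>0\}$;
- the first $t$ with $w\cdot v_{B,t}=0$;
- $\iota=1$ exactly when $w\cdot e_j\le0$.

Its score is at most $\frac12\min_rw\cdot a_r$. A read output of a training instance has $|B|>2\lambda$ and $B\ne I$. So $w\cdot\bar v_B=0$, and its score $\frac12w\cdot\bar a$ is no smaller. Inference thus returns the write output just described.

In epoch 1, only a shard's own indices can have positive weight. Its $k$th rare instance finds $w\cdot a_k=0$ and $w\cdot e_j=0$, so it causes an update with $r=k$ and $\iota=1$. Every shard therefore receives weight at least $1/T$.

Each later vector is a combination of past updates with coefficients in $[0,1]$, and the updates of epoch 1 have coefficients at least $1/T$. Hence $w\cdot e_j\ge1/(2T)-\delta K>0$ for $j\in I$, while $w\cdot e_j=0$ for $j\notin I$. So $B=I$, which proves IH4.

In epoch 2, at most the first $4\lambda<d$ of the $a_r$ have non-zero weight. Every rare training instance therefore causes another update. On every shard the $k$th of these adds $\frac12v_{I,k}$, and there are at least $K_0$ of them. These weights never decrease, so the final vector has $w\cdot\bar v_I\ge\sqrt{K_0}/2$. By A3 it also has $w\cdot\bar a\le3D/(2d)\le165$.

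For every $j\notin I$, the instance $Z_j$ has a read output with $B=I$. Its score is at most
$$\tfrac12\left(165-\tfrac12\sqrt{K_0}\right)\le-c\sqrt D.$$
These instances have mass at least $\lambda/(2m)$. □

Since $\|w\|\le6\sqrt D$, these test mistakes are made with a constant fraction of the largest possible confidence.

## 5 Sampled Parameter Mixing

The lower bounds for iterative mixing all store order $bD$ instances in the weights at a cost of order $D$ in A3, where $b$ is the number of shards mixed. This suggests keeping each update whole or not at all. Figure 2 does so without changing the expected result of a mixing step. The sampling idea is Maurey's (Pisier, 1981), and it has been used to save communication (Wangni et al., 2018). Here it turns the weighted mistake count of A3 into the size of a compression set in the sense of Littlestone and Warmuth (1986).

> 5a. keep each update made by shard $i$ in epoch $n$ independently with probability $\mu_{i,n}$
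>
> 5b. add all kept updates to $w$

Figure 2: Sampled parameter mixing. These steps replace line 5 of Figure 1.

**Theorem 6.** *Consider a $D$-separable distribution with at most $Y$ outputs per instance. With uniform or error coefficients, sampled parameter mixing almost surely returns a separating vector $w$, and*
$$\mathbb E\,\mathrm{err}(w)\le\frac{4D\ln(2TY)+2}{T}.$$
*With error coefficients, the expected number of epochs with updates is at most $2D$.*

*Proof.* Let $M_n=\sum_i\mu_{i,n}k_{i,n}$. By A1 with $\sigma=2$ and convexity, an epoch ending in ordinary mixing lowers $\|w-2u\|^2$ by at least $3M_n$. Given the local runs, the sampled vector has the ordinary mixture as its mean, and its total variance is at most $M_n$. The expected decrease is thus at least $2M_n$, so $\mathbb E\sum_nM_n\le2D$.

An epoch with updates has $M_n\ge1/S$, and $M_n\ge1$ for error coefficients. This gives termination and the epoch bound. It also shows that the total number $k\ge1$ of kept updates has mean at most $2D$.

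For $1\le l\le T/2$, there are at most $(TY)^l$ lists of $l$ pairs (training position, output number). Each list determines a sum of outputs that is independent of at least $T/2$ training instances. The probability that this sum has error above $\epsilon$ and yet separates the training set is at most $e^{-\epsilon T/2}$.

Take $\epsilon=2(l\ln(2TY)+x)/T$ with $x\ge0$, and sum over all lists and all $l$. With probability at least $1-e^{-x}$,
$$\mathrm{err}(w)\le2\big(k\ln(2TY)+x\big)/T,$$
where the case $k>T/2$ holds trivially. Integrating over $x$ and using $\mathbb Ek\le2D$ completes the proof. □

On the distributions of Theorems 3 and 4 we have $Y\le D\le T$. There, sampling replaces the factor $S$ by $O(\log T)$, with the same local computation in each epoch.

## 6 Conclusions

We have determined the worst-case test error of both parameter mixing strategies for the perceptron. Relative to serial training, iterative mixing loses a factor $S$, and mixing once loses a factor $S^2$ until its error becomes constant. These are worst-case statements with large constants, and they do not contradict the good accuracy that McDonald et al. (2010) observed. They do show that separability and random sharding cannot explain it.

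Two questions remain. The features in Theorem 5 do not factor over small parts of the output, and we do not know whether the margin perceptron suffers the same loss on compact Markov models. We also do not know whether the dependence on $Y$ in Theorem 6 is necessary.
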